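# Lower Bounds for Matroid Optimization Problems with Non-Negative Monomials in the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Fischer and McCormick gave two ways to maximize a polynomial over a matroid. One is exact and costs a factor $2^k$, where $k$ is the number of variables in non-linear monomials. The other is a hierarchy of linear relaxations. We show how far both can be improved when the coefficients are non-negative, the degree is at most $d$, and the matroid is given by a rank oracle. No complexity assumption is used.

For $2\le d\le t\le k$, the worst-case gap at level $t$ of the hierarchy is $\binom{k-1}{d-1}/\binom{t-1}{d-1}$ up to a factor $O(d^2)$. Our main result is that for fixed $d\ge5$ no method with polynomially many queries improves the exponent of the constant levels by more than a constant factor: a ratio of $k^{cd}$ requires $k^{c\log k}$ queries, where $c>0$ is an absolute constant. For quadratic objectives, polynomially many queries cannot give a ratio of $k^{o(1)}$. Finally, for every $\varepsilon>0$, any prescribed constant ratio requires $2^{(1-\varepsilon)k}$ queries once the degree is a sufficiently large constant.

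**Keywords:** Polynomial 0-1 Programming, Matroids, Oracle Lower Bounds, Hierarchy, Integrality Gap

## 1 Introduction

Fischer, Fischer and McCormick [FFM17] completely describe the polytope obtained from a matroid by linearizing all monomials on $k$ chosen elements. Optimizing over it takes $2^k$ runs of the greedy algorithm. Applying the description to every $t$-subset of these elements gives level $t$ of their hierarchy, and each fixed level is solvable in polynomial time with only oracle access to the matroid. They leave the quality of the resulting bounds open. We ask how good the bounds are, and whether stronger inequalities, or any other method with the same access, could do much better.

We consider non-negative coefficients, so that approximation ratios are meaningful. Known oracle lower bounds mostly concern exact solutions. Matroid parity, the case of disjoint quadratic monomials, needs exponentially many queries [JK82, Lov81]. The intersection of three matroids on $n$ elements needs $2^{n-o(n)}$ queries [DKS24]. Such results need not survive approximation. Lee, Sviridenko and Vondrák [LSV13] gave an approximation scheme for unweighted matroid parity, although they also found gaps of order $n/t$ at level $t$ of the Sherali–Adams hierarchy.

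The closest earlier result we know is in the preprint [SP26, Section 11]. For disjoint monomials of degree $d$, the best ratio with polynomially many queries is $(1/4+o(1))d$. That proof uses a matroid of Balcan and Harvey [BH18] to hide one of many solutions to a system of tests, and we use the same combination. For the uniform matroid and a quadratic objective, Manurangsi [Man17] proved almost polynomial hardness under the Exponential Time Hypothesis. This concerns running time and gives no bound on queries.

With overlapping monomials we raise the unconditional lower bound from a constant to a power of $k$. For degree five the exponent is an absolute constant, even against $k^{c\log k}$ queries (Theorem 9). For degree two it decreases only logarithmically with the exponent of the number of queries (Theorem 13). The main ingredient is a test with five queries whose approximate solutions form well separated clusters in the rank metric. We also show that the base of the factor $2^k$ is optimal even for approximation (Theorem 14), and we determine the worst-case gap of the hierarchy up to a factor $O(d^2)$ (Theorem 15).

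Section 2 constructs the matroids. Sections 3 and 4 contain the lower bounds for general algorithms, and Section 5 treats the hierarchy. Section 6 lists what remains open. One proof is given in the Appendix.

### 1.1 Preliminaries

Let $M=(E,\mathcal I)$ be a matroid with rank function $r$ and closure operator $\mathrm{cl}$. An *objective of degree at most $d$* is a function
$$f(S)=\sum_{J\subseteq S,\ 1\le |J|\le d}c_J,\qquad c_J\ge0 .$$
We write $\mathrm{OPT}=\mathrm{OPT}(M)=\max_{S\in\mathcal I}f(S)$. Let $\tilde E$ be the set of elements in non-linear monomials. As in [FFM17, Corollary 13 and Section 4], $\tilde E$ may be dependent. This is necessary for our lower bounds, since otherwise the better of $\tilde E$ and a greedy solution for the linear terms has value at least $\mathrm{OPT}/2$.

An algorithm receives $E$ and $f$ and may query $r$. It may use random bits and unlimited computation. It is a *$\theta$-approximation* if, with probability at least $2/3$, it returns a number in $[\mathrm{OPT},\theta\,\mathrm{OPT}]$. This covers algorithms that find an independent set of value at least $\mathrm{OPT}/\theta$, and also relaxations with gap at most $\theta$. Queries are counted in the worst case, and logarithms have base two.

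After replacing $x_e^2$ by $x_e$, the power $f^j$ is an objective of degree at most $jd$. Hence
$$\text{a query bound for ratio }\theta\text{ and degree }d\text{ also holds for ratio }\theta^j\text{ and degree }jd. \tag{1}$$

We use three known results. For subsets $A,B$ of a binary vector space, $\mathsf E(A,B)$ is the number of solutions of $a+b=a'+b'$ with $a,a'\in A$ and $b,b'\in B$.

**Theorem 1** (Balog–Szemerédi–Gowers, see [TV06, Section 2.5]). *There is a constant $C_0$ such that the following holds. If $0<\delta\le1/2$ and $\mathsf E(A,A)\ge\delta|A|^3$, then some $A'\subseteq A$ satisfies $|A'|\ge\delta^{C_0}|A|$ and $|A'+A'|\le\delta^{-C_0}|A'|$.*

**Theorem 2** (Gowers, Green, Manners and Tao [GGMT25, Theorem 1.2]). *If $\emptyset\ne A\subseteq\mathbb F_2^n$ and $|A+A|\le K|A|$, then $A$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|A|$.*

**Theorem 3** (Arora and Sudan [AS03]). *There is an integer $C_1\ge1$ such that the following holds whenever $D\ge2$, $0<\delta\le1/2$ and $q\ge(D/\delta)^{C_1}$. Let $g\colon\mathbb F_q^n\to\mathbb F_q$, and let every line carry a univariate polynomial of degree at most $D$. If these polynomials agree with $g$ on at least a $\delta$ fraction of the incident point-line pairs, then $g$ agrees with a polynomial of total degree at most $D$ on at least a $\delta^{C_1}$ fraction of the points.*

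## 2 Matroids with a Hidden Independent Set

We need matroids in which many prescribed sets have small rank, while any one of them can be made independent almost without trace. If $N$ below is the free matroid, this is the construction of Balcan and Harvey [BH18]. Section 4 needs the extension to other $N$.

**Definition 4.** Let $N$ be a matroid on $E$ with rank function $r_N$. Let $\mathcal H$ be a family of independent sets of $N$, all of size $\rho$, and let $1\le b<\rho$ and $\tau\ge1$ be integers. For $X\subseteq E$ and $\mathcal S\subseteq\mathcal H$ put
$$h(X,\mathcal S)=r_N\Big(X\cup\bigcup\mathcal S\Big)-(\rho-b)|\mathcal S|.$$
We call $\mathcal H$ *$(b,\tau)$-separated* if $h(\emptyset,\mathcal S)\ge b$ for $1\le|\mathcal S|\le\tau$, and $h(\emptyset,\mathcal S)\ge\rho$ for $\tau<|\mathcal S|\le2\tau$. For $\mathcal F\subseteq\mathcal H$ define
$$r_{\mathcal F}(X)=\min\Big\{\rho,\ \min_{\mathcal S\subseteq\mathcal F,\ |\mathcal S|\le\tau}h(X,\mathcal S)\Big\}.$$

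**Lemma 5.** *If $\mathcal H$ is $(b,\tau)$-separated, then $r_{\mathcal F}$ is the rank function of a matroid $M_{\mathcal F}$, and the following hold.*

1. *Every independent set $X$ of $M_{\mathcal F}$ is independent in $N$. It satisfies $|X|\le\rho$ and $|X\cap H|\le b$ for all $H\in\mathcal F$.*
2. *Every $H\in\mathcal H\setminus\mathcal F$ is independent in $M_{\mathcal F}$.*
3. *For each $X\subseteq E$, at most $\tau$ sets $H\in\mathcal H$ satisfy $r_{\mathcal H\setminus\{H\}}(X)\ne r_{\mathcal H}(X)$.*

*Proof.* The function $r_{\mathcal F}$ is integral, monotone and non-negative. Taking $\mathcal S=\emptyset$ gives $r_{\mathcal F}(X)\le r_N(X)\le|X|$.

If $r_{\mathcal F}(X)=\rho$ or $r_{\mathcal F}(Y)=\rho$, the submodular inequality for $X,Y$ follows from monotonicity. Otherwise let $\mathcal S$ and $\mathcal T$ attain the two minima. Since $r_N$ is submodular and monotone,
$$h(X,\mathcal S)+h(Y,\mathcal T)\ge h(X\cup Y,\mathcal S\cup\mathcal T)+h(X\cap Y,\mathcal S\cap\mathcal T).$$
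The last term is at least $r_{\mathcal F}(X\cap Y)$. The term before it is at least $r_{\mathcal F}(X\cup Y)$, because either $|\mathcal S\cup\mathcal T|\le\tau$ or the term is at least $\rho$. So $r_{\mathcal F}$ is a rank function.

Statement 1 follows from $r_{\mathcal F}\le\min\{r_N,\rho\}$ and $h(H,\{H\})=b$. For statement 2, if $H\notin\mathcal S$ and $|\mathcal S|\le\tau$, then
$$h(H,\mathcal S)=h(\emptyset,\mathcal S\cup\{H\})+\rho-b\ge\rho .$$
For statement 3, removing $H$ from the family cannot decrease a rank. It can increase the rank of $X$ only if $r_{\mathcal H}(X)<\rho$ and $H$ belongs to a fixed minimizer $\mathcal S$. □

**Lemma 6.** *Let $M_0,\dots,M_m$ be matroids with a common ground set and objective, such that $\mathrm{OPT}(M_i)>\theta\,\mathrm{OPT}(M_0)$ for $i\ge1$. Suppose that each set has different ranks in $M_0$ and $M_i$ for at most $\tau$ indices $i$. Then every $\theta$-approximation needs at least $m/(3\tau)$ queries.*

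*Proof.* Suppose that $q$ queries suffice. For fixed random bits, the run on $M_i$ equals the run on $M_0$ for all but $q\tau$ indices $i$. An output of at most $\theta\,\mathrm{OPT}(M_0)$ has probability at least $2/3$ on $M_0$, and at most $1/3$ on each other $M_i$. Averaging over $i$ gives $q\tau/m\ge1/3$. □

The objective must reward only sets that overlap substantially with a member of $\mathcal H$. We obtain such objectives from tests.

**Definition 7.** A *$d$-query test* has $d$ tables and a finite set $\Omega$ of checks. Table $i$ has finite sets $Q_i$ of positions and $\Sigma_i$ of labels. A check $\omega$ specifies positions $\omega_i\in Q_i$ and a set $R_\omega\subseteq\Sigma_1\times\dots\times\Sigma_d$. We require that every position in $Q_1$ occurs in equally many checks, and that no two tuples in $R_\omega$ differ only in the first entry.

An *assignment* consists of partial maps $g_i\colon Q_i\to\Sigma_i$. It *passes* $\omega$ if $(g_1(\omega_1),\dots,g_d(\omega_d))$ is defined and lies in $R_\omega$. Its *value* is the fraction of checks passed.

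**Lemma 8.** *Consider a $d$-query test and integers $K,\ell\ge2$, where $\ell$ divides $|Q_1|$. Let $\mathcal G$ be a family of maps $Q_1\to\Sigma_1$ with the following properties.*

- **(T1)** *Distinct members of $\mathcal G$ agree on at most a $1/(4\ell^2)$ fraction of $Q_1$.*
- **(T2)** *In every assignment of value at least $K^{-2}$, the map $g_1$ agrees with some member of $\mathcal G$ on more than a $1/\ell$ fraction of $Q_1$.*
- **(T3)** *At least $m$ members of $\mathcal G$ occur as $g_1$ in assignments of value one.*

*Then a $(K/2)$-approximation for degree $d$ on $\sum_i|Q_i||\Sigma_i|$ elements needs at least $m/(6\ell)$ queries.*

*Proof.* Let $E$ be the disjoint union of the sets $Q_i\times\Sigma_i$, and let
$$f=\sum_{\omega\in\Omega}\ \sum_{y\in R_\omega}\ \prod_{i=1}^d x_{(i,\omega_i,y_i)}.$$
Let $N$ be the free matroid on $Q_1\times\Sigma_1$, and let $\mathcal H$ consist of the graphs of the members of $\mathcal G$. Put $\rho=|Q_1|$, $b=\rho/\ell$ and $\tau=2\ell$. For $1\le s=|\mathcal S|\le4\ell$, (T1) gives
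$$h(\emptyset,\mathcal S)\ge sb-\binom s2\frac{b}{4\ell}\ge\frac{(s+1)b}{2}.$$
So $\mathcal H$ is $(b,\tau)$-separated. Let $P$ be the partition matroid on the other tables that permits one label per position. Put $M_0=M_{\mathcal H}\oplus P$. By (T3) and Lemma 5, at least $m$ of the matroids $M_{\mathcal H\setminus\{H\}}\oplus P$ have optimum at least $|\Omega|$.

Let $X$ be independent in $M_0$. By Definition 7, each check contributes at most one to $f(X)$. Since $X$ has at most $\rho$ elements in the first table, at most $\rho/K$ positions of that table carry more than $K$ labels. Their checks contribute at most $|\Omega|/K$.

Let $a$ be the contribution of the other checks. At each position of the first table with between one and $K$ labels in $X$, keep one label uniformly at random. Leave its remaining positions undefined, and read the other tables from $X$. The resulting assignment has expected value at least $a/(K|\Omega|)$. The graph of $g_1$ lies in $X$, so it meets each $H\in\mathcal H$ in at most $b$ elements. By (T2), the value is always below $K^{-2}$. Hence $a<|\Omega|/K$ and $f(X)<2|\Omega|/K$. Lemmas 5 and 6 finish the proof. □

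## 3 Lower Bounds for Objectives of Small Degree

Our main result is the following.

**Theorem 9.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$ and all $d\ge5$, every $k^{cd}$-approximation for objectives of degree at most $d$ on at most $k$ elements needs at least $k^{c\log k}$ rank queries.*

We prepare the proof with three lemmas. The hidden sets will be graphs of linear maps on $V=\mathbb F_2^n$ that satisfy two matrix equations. Such a graph lives in a ground set of size $2^{O(n)}$, but there are $2^{\Omega(n^2)}$ candidates. If a map violates an equation by a matrix of rank $j$, the acceptance probability drops by a factor $2^j$. This produces the polynomial ratio.

Let $n$ be a multiple of $150$, and put $n'=2n/3$ and $\rho=2^n$. For a matrix $L$ write $\hat L=\operatorname{diag}(L,L)$. Given $B_1,B_2\in\mathbb F_2^{n'\times2n}$, define for $L\in\mathbb F_2^{n\times n}$
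$$\Phi_j(L)=B_j\hat LB_j^{T}\quad(j=1,2),\qquad \sigma(L)=\operatorname{rk}\Phi_1(L)+\operatorname{rk}\Phi_2(L).$$
The maps $\Phi_j$ are linear, so $\sigma(L+L')\le\sigma(L)+\sigma(L')$. The first lemma is a rank-metric analogue of the expansion of sparse parity-check matrices [SS96]. Its proof is the usual counting argument for dimension expanders, see, e.g., [FG15].

**Lemma 10.** *There are $B_1,B_2$ such that $\operatorname{rk}L\le2\sigma(L)$ whenever $\operatorname{rk}L\le n/50$.*

*Proof.* Choose $B_1,B_2$ independently and uniformly at random. We claim that, with positive probability, every subspace $W\subseteq V$ of dimension $s$ with $1\le s\le n/50$ satisfies
$$\dim(W^2\cap\ker B_1)+\dim(W^2\cap\ker B_2)\le7s/4. \tag{2}$$
Put $j=\lfloor7s/4\rfloor+1$. A violation yields $W$, a splitting $j=j_1+j_2$, and $j_i$ linearly independent vectors of $W^2$ in $\ker B_i$ for $i=1,2$. There are at most $2^{ns}2^j2^{2sj}$ choices, and each has probability $2^{-n'j}$. Since $n'-2s-1\ge3n/5$, the failure probability is at most
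$$\sum_{s\ge1}2^{ns-(7s/4)(3n/5)}=\sum_{s\ge1}2^{-ns/20}<1.$$

Now let $L=YZ^T$ have rank $s\le n/50$, where $Y$ and $Z$ have $s$ linearly independent columns. Then $\Phi_i(L)=(B_i\hat Y)(B_i\hat Z)^T$. Sylvester's rank inequality gives
$$\operatorname{rk}\Phi_i(L)\ge2s-\dim\ker(B_i\hat Y)-\dim\ker(B_i\hat Z).$$
Add these inequalities for $i=1,2$, and apply (2) to the column spaces of $Y$ and $Z$. We obtain $\sigma(L)\ge4s-7s/2=s/2$. □

Fix such matrices, and let $P_j\subseteq V^2$ be the image of $B_j^T$. We extend the linearity test of Blum, Luby and Rubinfeld [BLR93] by two queries.

Tables 1, 2 and 3 have positions $V$ and labels $V$. Table $3+j$ has positions $V^2/P_j$ and labels $\mathbb F_2^{n'}$. The checks are the pairs $\omega=(p,p')\in V^2$. Such a check reads the five positions
$$p,\qquad p',\qquad p+p',\qquad \omega+P_1,\qquad\omega+P_2,$$
and accepts the labels $y_1,\dots,y_5$ if
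$$y_3=y_1+y_2,\qquad y_4=B_1\binom{y_1}{y_2},\qquad y_5=B_2\binom{y_1}{y_2}. \tag{3}$$
This is a 5-query test in the sense of Definition 7.

The next lemma is the standard passage from Theorems 1 and 2 to linear maps, as in [Sam07]. We include it because we need partial maps.

**Lemma 11.** *There is a positive integer $C_2$ with the following property. If $A$ is the graph of a partial map $V\to V$ and $\mathsf E(A,A)\ge\delta\rho^3$ with $0<\delta\le1/2$, then $A$ shares at least $\delta^{C_2}\rho$ points with the graph of an affine map.*

*Proof.* We have $\delta^{1/3}\rho\le|A|\le\rho$. Theorems 1 and 2 give a subspace $U\subseteq V^2$ with $|U|\le\rho$, and a coset of $U$ containing at least $\eta\rho$ points of $A$. Here $\eta=\delta^{C}$ for an absolute positive integer $C$.

These points have distinct first coordinates. So the projection $U_1$ of $U$ to the first coordinate has size at least $\eta\rho$, and the kernel of this projection has size at most $1/\eta$. Choose a linear map $L\colon V\to V$ with $(p,Lp)\in U$ for all $p\in U_1$. The coset is covered by at most $1/\eta$ translates of the graph of $L$. One of them contains at least $\eta^2\rho$ points of $A$. □

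**Lemma 12.** *Let $C_3=16C_2+4$ and $0<\varepsilon\le1/2$. For every assignment of value at least $\varepsilon$, there is an affine map $p\mapsto Lp+a$ that agrees with $g_1$ on at least an $\varepsilon^{C_3}$ fraction of $V$ and satisfies $\sigma(L)\le2C_3\log(1/\varepsilon)$.*

*Proof.* Let $A$ be the graph of $g_1$, restricted to the positions that occur in at least $\varepsilon\rho/2$ passed checks. Let $X_2,X_3$ be the graphs of $g_2,g_3$. At least $\varepsilon\rho^2/2$ pairs in $A\times X_2$ have their sum in $X_3$, and $|X_3|\le\rho$. Two applications of the Cauchy–Schwarz inequality give
$$(\varepsilon/2)^2\rho^3\le\mathsf E(A,X_2)\le\sqrt{\mathsf E(A,A)\,\mathsf E(X_2,X_2)}.$$
As $\mathsf E(X_2,X_2)\le\rho^3$, Lemma 11 applies with $\delta=(\varepsilon/2)^4$. It yields $L$ and $a$ such that at least $\eta\rho^2$ passed checks satisfy $g_1(p)=Lp+a$, where $\eta=(\varepsilon/2)^{4C_2+1}$.

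We next show that the same $L$ describes $g_2$ on many of these checks. Put $o_i(p)=g_i(p)+Lp$ for $i=2,3$, wherever $g_i$ is defined. Let $m_{a'}$ be the number of these checks with $o_2(p')=a'$. Each of them satisfies $o_3(p+p')=a+a'$, so
$$m_{a'}\le|o_2^{-1}(a')|\cdot|o_3^{-1}(a+a')|.$$
By Cauchy–Schwarz, $\sum_{a'}\sqrt{m_{a'}}\le\rho$. Since $\sum_{a'}m_{a'}\ge\eta\rho^2$, some $a'$ has $m_{a'}\ge\eta^2\rho^2\ge\varepsilon^{C_3}\rho^2$. We have found a set $\Omega'\subseteq V^2$ of passed checks, of density at least $\varepsilon^{C_3}$, on which
$$\binom{y_1}{y_2}=\hat L\omega+\binom{a}{a'}.$$
In particular, $g_1$ has the claimed agreement.

By (3), the vector $B_j\hat L\omega$ is constant on the intersection of $\Omega'$ with any coset of $P_j$. On the whole coset it takes $2^{\operatorname{rk}\Phi_j(L)}$ values, each equally often. Hence $\varepsilon^{C_3}\le2^{-\operatorname{rk}\Phi_j(L)}$ for $j=1,2$. □

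A map with small $\sigma(L)$ need not be close to one with $\sigma(L)=0$. This does no harm, because the matroid can exclude every cluster of approximate solutions, whether or not it contains an exact solution.

*Proof (of Theorem 9).* For a large integer $v$ put
$$K=2^v,\qquad u=2C_3v,\qquad n=1200u,\qquad\ell=2^{10u}.$$
By Lemma 10, distinct matrices with $\sigma=0$ differ by a matrix of rank more than $n/50=24u$. Extend the set of these matrices to a maximal set $\mathcal R\subseteq\{L:\sigma(L)\le2u\}$ in which all differences of distinct members have rank more than $24u$. Let $\mathcal G$ consist of all affine maps whose linear part lies in $\mathcal R$. We verify the assumptions of Lemma 8.

- **(T1)** Distinct members with the same linear part agree nowhere. Other pairs agree on at most a fraction $2^{-24u}\le1/(4\ell^2)$ of $V$.
- **(T2)** Take an assignment of value at least $K^{-2}$. Lemma 12 gives a map $Lp+a$ with agreement at least $2^{-u}$ and $\sigma(L)\le2u$. By maximality, some $L'\in\mathcal R$ has $\operatorname{rk}(L+L')\le n/50$. Lemma 10 improves this to $\operatorname{rk}(L+L')\le8u$. Thus $(L+L')p$ takes at most $2^{8u}$ values, and $g_1$ agrees with some map $L'p+a'$ on at least a fraction $2^{-9u}>1/\ell$.
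- **(T3)** If $\sigma(L)=0$, put $g_1=g_2=g_3=L$ and $g_{3+j}(\omega+P_j)=B_j\hat L\omega$. This is well defined and passes every check. The condition $\sigma(L)=0$ consists of $2n'^2$ homogeneous linear equations, so it has at least $2^{n^2/9}$ solutions.

For large $v$ the ground set has at most $2^{3n}$ elements. By Lemma 8, ratio $2^{v-1}$ in degree five needs at least $2^{n^2/9}/(6\ell)\ge2^{n^2/10}$ queries. Given $k$, take the largest $v$ with $2^{3n}\le k$. Then both $v$ and $n$ are $\Theta(\log k)$. Finally, apply (1) with $j=\lfloor d/5\rfloor\ge d/9$. □

For fixed $d$ these objectives have encoding length polynomial in $k$. So Theorem 9 applies to every relaxation over which one can optimize in oracle-polynomial time, whatever variables and cutting planes it uses.

### 3.1 Quadratic Objectives

For degree two, Lemma 8 gives a polynomial ratio whose exponent depends on the number of queries allowed.

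**Theorem 13.** *There is an absolute constant $c>0$ such that, for every fixed $t\ge2$ and all sufficiently large $k$, every $k^{c/\log t}$-approximation for quadratic objectives on at most $k$ elements needs more than $k^t$ rank queries.*

*Proof.* Choose an integer $D=O(\log t)$ with $D\ge3$ and $2^D-1>8Dt$. Let $K\ge D+1$ be a power of two, and put $\ell=2K^{2C_1}$ and $q=K^{7C_1}$. Then
$$q\ge(DK^2)^{C_1}\qquad\text{and}\qquad (D+1)/q\le1/(4\ell^2).$$
The first table assigns field elements to the points of $\mathbb F_q^D$. The second assigns univariate polynomials of degree at most $D$ to the lines, each line having a fixed parametrization. A check is an incident point-line pair, and it accepts if the two labels agree at the point.

Let $\mathcal G$ consist of the polynomials of total degree at most $D$. The Schwartz–Zippel lemma gives (T1). Restricting a polynomial to the lines gives (T3) with $m=q^{\binom{2D}{D}}\ge q^{2^D}$.

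For (T2), take an assignment of value at least $K^{-2}$. Complete $g_2$ arbitrarily, and complete $g_1$ with the values of $z\mapsto z_1^{D+1}$. By Theorem 3, the completion of $g_1$ agrees with a member of $\mathcal G$ on at least a fraction $2/\ell$. By Schwartz–Zippel, the added values account for at most $(D+1)/q<1/\ell$ of this.

The ground set has at most $q^{4D}$ elements. By Lemma 8, ratio $K/2$ needs at least $m/(6\ell)\ge q^{2^D-1}>q^{8Dt}$ queries. Given a large $k$, choose the largest $K$ with $q^{4D}\le k$. Then $k\le q^{8D}$ and $K/2\ge\frac14k^{1/(28C_1D)}$. □

## 4 A Lower Bound for Exponentially Many Queries

The enumeration in [FFM17, Remark 2] finds an exact optimum with $2^k$ runs of the greedy algorithm. We show that no smaller base works for all constant degrees, even if a large error is accepted.

**Theorem 14.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $d_\varepsilon$ such that, for all sufficiently large $k$ and all $d\ge d_\varepsilon$, every $2^{c_\varepsilon d}$-approximation for objectives of degree at most $d$ on at most $k$ elements needs at least $2^{(1-\varepsilon)k}$ rank queries.*

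Here we cannot afford one element per label, so we encode labels by subsets. We use the known clustering of approximate codewords of expander codes, see, e.g., [ABN23].

We need the following standard matrices [SS96, CRVW02]. There are constants $w$ and $\gamma\in(0,1]$, depending on $\varepsilon$, such that for all large $n$ there is a 0-1 matrix $P$ with these properties:

- It has $n$ columns and $n'\le\varepsilon n/3$ rows.
- Every row and every column contains between one and $w$ ones.
- For every set $Y$ of at most $\gamma n$ columns, at least $|Y|$ rows have exactly one 1 in $Y$.

One obtains $P$ from an unbalanced lossless expander of constant left degree by splitting right vertices of large degree and deleting isolated ones.

*Proof (of Theorem 14).* Among the $\beta$-subsets of $\{1,\dots,2\beta\}$, take those with the most frequent element sum modulo $2\beta$, as in [GS80]. There are at least $\binom{2\beta}{\beta}/(2\beta)$ of them, and any two have a union of size at least $\beta+2$. For a large constant $\beta$ we can therefore choose a family $\Sigma$ of $2^\lambda$ such sets with $\lambda\ge(1-\varepsilon/3)2\beta$. Identify $\Sigma$ with $\mathbb F_2^\lambda$.

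For a word $z\in\Sigma^n$, let $|z|$ be its number of non-zero entries, and put $\sigma(z)=|Pz|$. The last property of $P$ gives
$$|z|\le\gamma n\quad\Longrightarrow\quad|z|\le\sigma(z). \tag{4}$$
Put $\delta=\gamma/(4\beta(w+2))$. By (4), the words with $\sigma=0$ have pairwise Hamming distance more than $\gamma n$. Extend them to a maximal set $\mathcal R$ of words with $\sigma\le\delta n$ that has the same property.

The ground set consists of $n$ blocks of size $2\beta$. Let $N$ be the partition matroid that permits $\beta+1$ elements per block. Let $H_z$ be the set whose part in block $i$ is $z_i$, and put $\mathcal H=\{H_z:z\in\mathcal R\}$. With $\rho=\beta n$ we have
$$r_N(H_z\cup H_{z'})=\rho+|z+z'|.$$
So $\mathcal H$ is $(b,1)$-separated for $b=\rho-\lfloor\gamma n/2\rfloor$.

For each row of $P$, and each choice of labels with sum zero on the support of that row, the objective $f$ contains the product of all variables in these labels. Its degree is at most $w\beta$. If $\sigma(z)=0$, then $f(H_z)=n'$.

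Let $X$ be independent in $M_{\mathcal H}$. Each block of $X$ has at most $\beta+1$ elements and so contains at most one label. Hence each row contributes at most one to $f(X)$. Suppose that $f(X)\ge(1-\delta)n'$. Then at most $\delta n$ rows contribute zero, and at most $w\delta n$ blocks contain no label. Filling these blocks arbitrarily gives a word $z$ with $\sigma(z)\le\delta n$. By maximality and (4), some $z'\in\mathcal R$ has $|z+z'|\le2\delta n$. For large $n$ this gives
$$|X\cap H_{z'}|\ge\rho-\beta(w+2)\delta n=\rho-\gamma n/4>b,$$
contrary to Lemma 5. Thus $\mathrm{OPT}(M_{\mathcal H})<(1-\delta)n'$.

At least $2^{\lambda(n-n')}\ge2^{(1-2\varepsilon/3)2\beta n}$ words $z$ have $\sigma(z)=0$. For each of them, $M_{\mathcal H\setminus\{H_z\}}$ has optimum at least $n'$. Take $n=\lfloor k/(2\beta)\rfloor$. By Lemmas 5 and 6, ratio $1+\delta$ needs at least $2^{(1-\varepsilon)k}$ queries for large $k$. Now put $d_\varepsilon=w\beta$ and apply (1) with $j=\lfloor d/d_\varepsilon\rfloor$. □

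## 5 The Worst-Case Gap of the Hierarchy

We now compare these lower bounds with what the hierarchy achieves. Let $k=|\tilde E|$ and $2\le d\le t\le k$.

A point at level $t$ of [FFM17, Section 4] consists of numbers $x_e=x_{\{e\}}$ for $e\in E$, and $x_J$ for $J\subseteq\tilde E$ with $2\le|J|\le t$. Its constraints say that, for every $t$-set $I\subseteq\tilde E$, there is a random independent set $S_I$ with
$$\Pr[e\in S_I]=x_e\quad(e\in E),\qquad\Pr[J\subseteq S_I]=x_J\quad(\emptyset\ne J\subseteq I). \tag{5}$$
Let $\mathrm{LP}_t$ be the maximum of $\sum_Jc_Jx_J$ over these points.

**Theorem 15.** *Let $2\le d\le t\le k$ and $\Gamma=\binom{k-1}{d-1}/\binom{t-1}{d-1}$. Every instance with non-negative coefficients, degree at most $d$ and $|\tilde E|=k$ satisfies*
$$\mathrm{LP}_t\le129\,d^2\,\Gamma\cdot\mathrm{OPT}.$$
*Some such instance has $\mathrm{OPT}=1$ and $\mathrm{LP}_t\ge\Gamma k/\max\{k,t+d\}\ge\Gamma/2$.*

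*Proof of the second statement.* Take the uniform matroid of rank $d$ on $k$ elements, and the sum of all monomials of degree $d$. Then $\mathrm{OPT}=1$. Put $k'=\max\{k,t+d\}$. With probability $t/k'$, let $S_I$ be a uniformly random $d$-subset of $I$. Otherwise let it be a uniformly random subset of $E\setminus I$ of size $\min\{d,k-t\}$.

Every element then has probability $d/k'$, and the probability of containing $J\subseteq I$ depends only on $|J|$. So (5) defines a feasible point. Its value is $(t/k')\binom kd/\binom td=\Gamma k/k'$. □

The upper bound is proved in the Appendix.

**Remark 16.** Each fixed level is solvable in oracle-polynomial time [FFM17, Theorem 14]. For fixed $d\ge5$, Theorems 9 and 15 therefore show that the best ratio attainable with polynomially many queries is $k^{\Theta(d)}$. The hierarchy already reaches this order of the exponent at level $d$.

## 6 Future Work

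The constant $c$ in Theorem 9 is very small, and we have not determined the best exponent. For degrees two, three and four, Theorem 13 leaves open whether every ratio $k^\varepsilon$ can be reached with a number of queries whose exponent depends on $\varepsilon$. It would also be interesting to know whether a polynomial ratio in constant degree can require $2^{k^{\Omega(1)}}$ queries. Finally, our query bounds say nothing about matroids given by a matrix or a graph, where hardness results have to concern running time.

## Appendix

*Proof (of the upper bound in Theorem 15).* Fix a point $x$ at level $t$. By (5), its linear terms contribute at most $\mathrm{OPT}$, and $x(T):=\sum_{e\in T}x_e\le r(T)$ for all $T\subseteq E$. Let $f_0$ be the non-linear part of $f$, and put $\Lambda=\sum_{|J|\ge2}c_Jx_J$. For $A\subseteq\tilde E$ with $|A|\le t$, inclusion-exclusion shows that the distribution $\mu_A$ of $S_I\cap A$ is the same for all $I\supseteq A$.

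Put $a=\lceil(t-d+1)/(2d)\rceil$ and $s=t-a+1$. Then $d\le s\le t\le3da$, and
$$\binom{s-1}{d-1}\Big/\binom{t-1}{d-1}\ge1-\frac{(d-1)(a-1)}{t-d+1}\ge\frac12.$$
To draw a *sample* $R$, choose a uniformly random $s$-set $A\subseteq\tilde E$ and then draw $R$ from $\mu_A$. A sample is an independent set, and
$$W:=\mathbb E f_0(R)\ge\Lambda\binom sd\Big/\binom kd\ge\frac sk\cdot\frac{\Lambda}{2\Gamma}.$$
It thus suffices to prove
$$W\le64d^2\,\frac sk\,\mathrm{OPT}. \tag{6}$$
If $k<4ds$, this follows from $W\le\mathrm{OPT}$. Otherwise put $q=\lfloor k/(4ds)\rfloor\ge k/(8ds)$. Draw samples $R_1,\dots,R_{2q}$ independently, and let $U_j=R_1\cup\dots\cup R_j$. Then $\Pr[e\in U_{2q}]\le x_e/(2d)$.

**An order of the elements.** We use an ordering argument from contention resolution [CVZ14]. For $Y\subseteq\tilde E$, the rank inequalities give
$$\sum_{e\in Y}x_e\Pr[e\in\mathrm{cl}(U_{2q}\cap Y)]\le\mathbb E|U_{2q}\cap Y|\le\frac{x(Y)}{2d}.$$
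If $x(Y)>0$, some $e\in Y$ with $x_e>0$ therefore has $\Pr[e\in\mathrm{cl}(U_{2q}\cap Y)]\le1/(2d)$. Starting with $Y=\tilde E$, place such an element last, remove it from $Y$, and repeat. The elements with $x_e=0$, which occur in no sample, are placed first.

Let $D(U)$ be the set of $e\in\tilde E$ that are spanned by the elements of $U$ preceding $e$. The map $D$ is monotone, and $U\setminus D(U)$ is independent. By the choice of the order,
$$\Pr[e\in U_j\cup D(U_j)]\le1/(2d)\qquad\text{for }x_e>0\text{ and }j\le2q. \tag{7}$$
The sets $D(U_j)\setminus D(U_{j-1})$ are pairwise disjoint. So we can fix $j\in\{q+1,\dots,2q\}$ for which this set has expected size at most $k/q\le8ds$. Write $F=U_{j-1}$, $R=R_j$ and $Z(R')=D(F\cup R')\setminus D(F)$.

Every monomial $J\subseteq R$ of $f_0$ falls under at least one of three cases. We bound the expected total weight in each.

**Case 1: $J$ meets $F\cup D(F)$.** Since $F$ and $R$ are drawn independently, (7) bounds the expected weight by $W/2$.

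**Case 2: $J$ avoids $F\cup D(U_j)$.** For each $i\le j$, consider the monomials in $R_i$ that avoid $D(U_j)$ and the other $j-1$ samples. These $j$ families are disjoint, and all their members lie in the independent set $U_j\setminus D(U_j)$. By symmetry, the family for $i=j$ has expected weight at most $\mathrm{OPT}/j\le8d(s/k)\mathrm{OPT}$.

**Case 3: $J$ meets $Z(R)$.** Put $w_e(R')=f_0(R'+e)-f_0(R')$. The weight in this case is at most $\sum_{e\in R\cap Z(R)}w_e(R-e)$. We have $e\in Z(R)$ if and only if $e\in Z(R-e)$. Writing $A=A'+e$, the expectation of this sum is therefore
$$\frac{s}{k-s+1}\ \mathbb E\sum_{e\in Z(R')\setminus A'}z_e\,w_e(R'). \tag{8}$$
Here $A'$ is a uniformly random $(s-1)$-subset of $\tilde E$ and $R'$ is drawn from $\mu_{A'}$, both independently of $F$, and $z_e=\mu_{A'+e}(R'+e)/\mu_{A'}(R')$.

Let $Y\subseteq\tilde E\setminus A'$ have at most $a$ elements, so that $|A'\cup Y|\le t$. Draw $S$ from $\mu_{A'\cup Y}$, conditioned on $S\cap A'=R'$. Each $e\in Y$ lies in $S$ with probability $z_e$. Since the coefficients are non-negative,
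$$\sum_{e\in Y}z_ew_e(R')\le\mathbb Ef_0(S)\le\mathrm{OPT}.$$
Splitting $Z(R')\setminus A'$ into such sets bounds the sum in (8) by $(1+|Z(R')|/a)\,\mathrm{OPT}$. We can couple $R'$ with $R$ so that $R'\subseteq R$, whence $\mathbb E|Z(R')|\le8ds\le24d^2a$. As $s\le k/8$, expression (8) is at most
$$\tfrac87(1+24d^2)\,\frac sk\,\mathrm{OPT}\le28d^2\,\frac sk\,\mathrm{OPT}.$$

The three cases give $W/2\le(8d+28d^2)(s/k)\mathrm{OPT}\le32d^2(s/k)\mathrm{OPT}$, which is (6). □
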